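# On Approximating Local Register Allocation Below Two

Claude

*Autonomous unpublished manuscript*

Local register allocation (LRA) asks for a cheapest schedule of loads and stores that executes a basic block on a given number of registers. In the standard model, each variable has an arbitrary spill cost, which is the price of loading it and also the price of storing it. Farach-Colton and Liberatore gave an algorithm whose approximation ratio tends to 2 as the number of references to a variable grows. We give a deterministic polynomial-time 1.99-approximation algorithm for all instances of that model. The ratio drops to 35/18 when all spill costs are equal. When a store may cost up to $\omega$ times as much as a load, we obtain the ratio $\ln\omega+\ln\ln\omega+O(1)$ for large $\omega$, which is optimal up to an additive $O(\ln\ln\omega)$ term unless P = NP.

## 1. INTRODUCTION

A program usually has more live values than the processor has registers. The compiler must then send some values to memory and bring them back when they are needed. Memory accesses are slow, and the task of a register allocator is to keep their total cost small.

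### 1.1. *Local Register Allocation*

The local version of the problem is confined to one basic block, so the whole sequence of references is known in advance. It contains off-line paging with write-backs as a special case. Loads and stores play different roles. A value is reloaded every time it is needed after an eviction, but it is stored at most once. A good allocation therefore concentrates its evictions on few variables, even at the expense of a few more loads.

### 1.2. *Previous Work*

The formal study of LRA goes back to Horwitz, Karp, Miller, and Winograd [11]. The problem is NP-hard [7, 10]. The work closest to ours is that of Farach-Colton and Liberatore [10]. They expressed LRA as an integer program and showed that the case without stores is a minimum cost flow problem. By spreading the cost of each store over the possible evictions of the variable, they obtained a $(2-1/K)$-approximation algorithm. Here $K$ is the largest number of value ranges of a variable, which is roughly the largest number of references to it. We know of no earlier algorithm whose ratio is bounded away from 2, even for equal spill costs.

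Beckmann, Gibbons, Haeupler, and McGuffey [4] studied caching in which a write-back costs up to $\omega$ loads. They proved that their off-line problem is Max-SNP hard and that the optimal policy that ignores write-backs is only within a factor $\omega+1$ of the optimum. Bansal, Naor, and Talmon [2] gave on-line algorithms, together with a lower bound based on on-line set cover.

Our methods draw on several known ideas. One is randomized rounding followed by an alteration step [9, 12]. Another comes from quasi-uniform sampling for geometric covering [3, 8, 14], where the sets are ordered and each set answers only for sampling failures among its predecessors. Balancing two algorithms that favor different parts of the objective is familiar from facility location [6]. Section 4.4 also uses a fractional form of the furthest-first rule [5].

### 1.3. *New Results*

Let $d$ be the number of distinct spill costs. The table gives our ratios in the model of [10]. All the algorithms are deterministic and run in polynomial time.

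| Spill costs | All instances | No written variable is live on exit |
|---|---|---|
| Arbitrary | $2-2/189<1.99$ | $2-2/97<1.98$ |
| $d$ distinct values | $2-1/(16d+2)$ | $2-2/(16d+1)$ |
| All equal, as in write-back paging | $35/18<1.95$ | $32/17<1.89$ |

None of these ratios depends on $K$, on the number of registers, or on the size of a reference. The algorithms also retain the guarantee $2-1/K$. The bounds are proved against the linear relaxation of the program in [10], so its integrality gap is bounded away from 2.

Two difficulties separate our problem from geometric covering. The rounding must lose less than a factor of two on the loads, so an unspecified constant is of no use. Moreover, all evictions of a variable share one store and cannot be sampled independently. We give repair rules in which each repair is decided by intervals through a single step. Such intervals always belong to distinct variables.

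The same rounding applies when a store costs at most $\omega$ times a load. It gives the ratio $\ln\omega+\ln\ln\omega+23$ for $\omega\ge16$. For large integers $\omega$, we show that a ratio of $\ln\omega-O(\ln\ln\omega)$ cannot be achieved unless P = NP.

### 1.4. *Contents*

Section 2 recalls the model and its linear relaxation. Section 3 proves the lower bound for expensive stores. Section 4 contains the algorithms, with the main theorem in Section 4.3. The Appendix verifies one numerical estimate.

## 2. PRELIMINARIES

We follow the model of [10] and recall the parts that we need.

### 2.1. *The Cost Model*

A *basic block* is a sequence of $r$ steps. Each step reads or writes a set of at most $\alpha$ variables, which must occupy some of the $N$ registers at that step. A variable is written at most once, and it is not read before it is written. The set of written variables is $W$. The input also specifies the initial contents of the registers and the set $L$ of variables that are *live on exit*, that is, needed after the block.

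Loading variable $i$ costs $S_i>0$, its *spill cost*. A written variable whose value is still needed must be stored before it first leaves the registers, at cost $t_i$. The other variables are never stored, and we put $t_i=0$ for $i\notin W$. As in [10], we do not count the unavoidable first load of an unwritten variable that is not initially in a register.

In the *standard model*, $t_i=S_i$ for all $i\in W$. In the *$\omega$-model*, we require only $0\le t_i\le\omega S_i$. We work in the standard model unless we say otherwise.

### 2.2. *Value Ranges and the Linear Relaxation*

A *value range*, or *range*, of a variable is a maximal interval of steps during which it could be evicted. Such an interval lies between two consecutive references, or before the first reference to a variable that is initially in a register, or after the last reference to a variable in $L$. We call the last kind an *exit range*. The ranges of one variable are disjoint, and at most one of them is an exit range. The largest number of ranges of a variable is $K$.

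Let $i(I)$ be the variable of range $I$. The reload cost of $I$ is $c_I=S_{i(I)}$, except that $c_I=0$ for an exit range. The *register pressure* $\rho_j$ is the number of ranges through step $j$ that must be evicted for the remaining values to fit in the registers. It is a nonnegative integer.

FACT 2.1 [10, Sections 4.1, 4.2, and 4.4]. *The optimum allocation cost* OPT *is the value of the following program with all $x_i,y_I\in\{0,1\}$. Every feasible solution can be turned in polynomial time into an allocation of no greater cost.*

$$
\begin{aligned}
\min\quad & \sum_i t_i x_i+\sum_I c_I y_I\\
\text{s.t.}\quad & \sum_{I\ni j} y_I\ge \rho_j && j=1,\dots,r,\\
& y_I\le x_{i(I)} && \text{for every range } I.
\end{aligned}
\tag{1}
$$

The derivation in [10] only moves and deletes loads and stores. It does not use the equality $t_i=S_i$, so it holds in the $\omega$-model as well.

From now on, $(x,y)$ is an optimum solution of the linear relaxation of (1), in which the variables lie in $[0,1]$. We assume that $x_i=1$ for $i\notin W$ and that $y_I=1$ for the exit ranges of these variables, since raising those values is free. Put

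$$
\Lambda=\sum_I c_Iy_I,\qquad T=\sum_i t_ix_i,\qquad F=\sum_{I\text{ an exit range}} t_{i(I)}\,y_I .
$$

Then

$$
\Lambda+T\le \mathrm{OPT}\qquad\text{and}\qquad F\le T,
\tag{2}
$$

and $F=0$ if $L\cap W=\emptyset$.

A *fractional cover* is a vector $z$ indexed by the ranges, with $0\le z_I\le1$ and $\sum_{I\ni j}z_I\ge\rho_j$ for every $j$. For a vector $v$ and an index set $P$, we write $v(P)$ for the sum of the entries of $v$ in $P$. We also write $u^+=\max\{u,0\}$, and $\Pi(\mu)$ denotes a Poisson random variable of mean $\mu$.

## 3. HARDNESS WITH EXPENSIVE STORES

We first determine what can be expected when stores are much more expensive than loads. The argument adapts the set cover reduction of [10, Section 3] and applies a theorem of Trevisan [13]: there is a constant $c_0$ such that, for every sufficiently large $B$, set cover with sets of size at most $B$ has no polynomial-time $(\ln B-c_0\ln\ln B)$-approximation algorithm unless P = NP.

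THEOREM 3.1. *There is a constant $c$ such that, for every sufficiently large integer $\omega$, LRA in the $\omega$-model has no polynomial-time $(\ln\omega-c\ln\ln\omega)$-approximation algorithm unless* P = NP. *This holds even if $\alpha=1$, every load costs $1$, and every store costs $\omega$.*

*Proof.* Let $B=\lfloor\omega/\ln\omega\rfloor$. Take sets $A_1,\dots,A_m$ of size at most $B$ whose union is $\{1,\dots,p\}$, and let $k$ be the size of a smallest cover. Then $p\le Bk$.

We use the variables $1,\dots,m$ and $u_1,\dots,u_p$. There are $N=m$ registers, initially empty, and $L=\emptyset$. The block first writes $1,\dots,m$, one per step. Then, for each element $e=1,\dots,p$, it does the following.

1. It writes $u_e$.
2. It performs $\omega$ rounds, each of which reads the members of $X_e=\{i:e\notin A_i\}\cup\{u_e\}$ one at a time.
3. It reads $1,\dots,m$ one at a time.

Given a cover of size $k$, make room for $u_e$ by evicting a variable $i$ such that $A_i$ is in the cover and contains $e$. Reload $i$ in part 3, when $u_e$ is dead. This shows that $\mathrm{OPT}\le p+\omega k\le\omega k(1+1/\ln\omega)$.

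Conversely, take any allocation. Call $e$ *missed* if no variable $i$ with $e\in A_i$ is ever stored. In that case, all those variables stay in registers during parts 1 and 2 for $e$. Just before each round, one of the $m+1$ variables $1,\dots,m,u_e$ is outside the registers. It belongs to $X_e$, so it is loaded during that round. Hence each missed element accounts for at least $\omega$ loads of its own. Choose the sets $A_i$ for which $i$ is stored, and one more set for each missed element. This is a cover, and its size is at most the allocation cost divided by $\omega$.

A ratio $\varrho$ for LRA thus gives the ratio $\varrho(1+1/\ln\omega)$ for set cover. For $\varrho=\ln\omega-(c_0+2)\ln\ln\omega$ and large $\omega$, this is at most $\ln B-c_0\ln\ln B$. ∎

## 4. ALGORITHMS

Our algorithms pay in advance for storing a set of variables and then solve a flow problem in which those variables are cheap to evict. Section 4.1 describes the flow problem, and Section 4.2 the choice of the set. The remaining sections construct cheap fractional covers.

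### 4.1. *Prepaid Stores*

For a set $R$ of variables, define the *price* of range $I$ by

$$
p^R_I=\begin{cases}c_I&\text{if } i(I)\in R,\\ c_I+t_{i(I)}&\text{otherwise.}\end{cases}
$$

The next lemma is the flow method of [10] applied to these prices. It holds in both cost models.

LEMMA 4.1. *Given $R$, one can find in polynomial time an allocation whose cost is at most $t(R)+\sum_I p^R_Iz_I$ for every fractional cover $z$.*

*Proof.* The covering constraints have consecutive ones in each column, and the $\rho_j$ are integers. Minimizing $\sum_Ip_I^Rz_I$ over fractional covers is therefore a minimum cost flow problem with an integral optimum [1, 10]. Evict along the ranges chosen by that optimum, and store their variables. A store of a variable in $R$ is paid for by $t(R)$. Any other store is included in the price of a chosen range. Now apply Fact 2.1. ∎

Let $\mathscr B$ be the allocation obtained for $R=\emptyset$. Taking $z=y$ shows that its cost satisfies

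$$
c(\mathscr B)\le\sum_I(c_I+t_{i(I)})\,y_I=2\Lambda+F. \tag{3}
$$

This already matches the guarantee of [10]. Indeed, an unwritten variable contributes the same amount to (3) as to $\Lambda+T$. For $i\in W$, let $\lambda$ be the sum of $y_I$ over its non-exit ranges, so that $i$ contributes $S_i(\lambda+x_i)$ to $\Lambda+T$. If $i$ has an exit range, then $\lambda\le(K-1)x_i$ and $i$ contributes at most $S_i(2\lambda+x_i)$ to (3). Otherwise $\lambda\le Kx_i$ and it contributes $2S_i\lambda$. Both amounts are at most $(2-1/K)S_i(\lambda+x_i)$.

EXAMPLE. Take $K$ written variables of unit spill cost, each with $K$ non-exit ranges. Suppose that $K$ steps have pressure one, that the others have pressure zero, and that the $k$th of these steps lies in the $k$th range of every variable. Evicting the same variable each time costs $K+1$. All ranges have price 2, however, so $\mathscr B$ may evict $K$ different variables and pay $2K$.

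The bound (3) is close to $2(\Lambda+T)$ only when $T$ is much smaller than $\Lambda$. In that case we can afford a large factor on the stores, provided that the factor on the loads falls below two.

LEMMA 4.2. *Suppose that an allocation $\mathscr A$ costs at most $(2-g)\Lambda+\gamma T+\eta F$, where $0<g\le1$, $\gamma\ge2$, and $\eta\ge0$. Then the cheaper of $\mathscr A$ and $\mathscr B$ costs at most*

$$
\Bigl(2-\frac{g}{g+\gamma+\eta-1}\Bigr)(\Lambda+T).
$$

*If $F=0$, it costs at most $\bigl(2-\frac{2g}{g+\gamma}\bigr)(\Lambda+T)$.*

*Proof.* For $0\le s\le1$, the smaller cost is at most

$$
s\,c(\mathscr A)+(1-s)\,c(\mathscr B)\le(2-sg)\Lambda+s\gamma T+(1-s+s\eta)F .
$$

For the first claim, use $F\le T$ and take $s=1/(g+\gamma+\eta-1)$. For the second, take $s=2/(g+\gamma)$. In both cases the coefficient of $T$ becomes $2-sg$. ∎

### 4.2. *Sampling the Stores*

Fix a rational sampling rate $\gamma\ge1$. For each variable $i$, draw $U_i$ independently and uniformly from $(0,1]$. Let

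$$
R=\{i:U_i\le\gamma x_i\},
$$

so that $\mathbf E\,t(R)\le\gamma T$. Call a range $I$ *active* if $U_{i(I)}\le\gamma y_I$. This happens with probability $\min\{1,\gamma y_I\}$. The variable of an active range is in $R$, so an active range has price $c_I$.

Ranges of the same variable are not sampled independently. The following ordering lets us avoid that dependence. Sort the ranges by their first step, breaking ties arbitrarily, and denote the order by $\preceq$. Given a family $\mathscr F$ of ranges, a range $I\in\mathscr F$, and a step $j\in I$, let

$$
P(I,j)=\{J\in\mathscr F: J\preceq I\text{ and }j\in J\}.
$$

LEMMA 4.3. *For a fixed $I$, the sets $P(I,j)$ with $j\in I$ are nested and shrink as $j$ grows. The ranges in the largest of them belong to distinct variables, so they are active independently.*

*Proof.* Let $j'\le j$ be steps of $I$, and let $J\in P(I,j)$. Since $J$ starts no later than $I$ and contains $j$, it contains $j'$. Thus $P(I,j)\subseteq P(I,j')$. In particular, all these ranges contain the first step of $I$, whereas two ranges of one variable are disjoint. ∎

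Only the position of $U_i$ among at most $K+1$ rational thresholds matters. We may therefore regard $U_i$ as a random variable with at most $K+2$ outcomes. Suppose that the conditional expectation of a cost bound can be computed in polynomial time whenever some of these outcomes are fixed. Then we can fix them one at a time without ever increasing that expectation. This is how we make the algorithms deterministic.

### 4.3. *A 1.99-Approximation Algorithm*

We come to the main result.

THEOREM 4.4. *In the standard model with arbitrary spill costs, LRA has a deterministic polynomial-time approximation algorithm with ratio*

$$
\min\Bigl\{2-\frac1K,\ 2-\frac2{189}\Bigr\}<1.99 .
$$

*If no written variable is live on exit, the ratio is also at most $2-2/97<1.98$.*

The idea is to give each active range a small weight $1/q$, where $q$ is somewhat smaller than $\gamma$. These weights cover a step with room to spare on average, but they sometimes fall short. We repair a shortfall by adding weight to a narrow window of ranges, active or not, whose $y$-values sum to at least $w$. One range may have to help at many steps. By Lemma 4.3, however, a single set of predecessors controls all the shortfalls that it faces at a given level of pressure.

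*The construction.* Fix integers $\gamma>q\ge1$ and a rational $w$ with

$$
0<w\le1-q/\gamma. \tag{4}
$$

Call a range *large* if $y_I\ge q/\gamma$ and *small* otherwise. Large ranges are always active. Let $\mathscr F$ be the family of small ranges. For a small range $I$, put

$$
\xi_I=\begin{cases}\gamma y_I&\text{if }\gamma y_I\ge1,\\ 1&\text{if }\gamma y_I<1\text{ and }I\text{ is active},\\ 0&\text{otherwise.}\end{cases}
$$

Then $\mathbf E\,\xi_I=\gamma y_I$ and $0\le\xi_I\le q$, and $\xi_I>0$ only if $I$ is active.

For an integer $h\ge1$, let $Q(I,h)$ be the smallest of the sets $P(I,j)$ that satisfy $y(P(I,j))>h-w$, if there is one. This set does not depend on the sample. It is undefined when $h$ exceeds the number of variables. Let

$$
\delta_I=\frac1w\sum_{h}\Bigl(h-\frac{\xi(Q(I,h))}{q}\Bigr)^+,
$$

where the sum runs over the $h$ for which $Q(I,h)$ is defined. Finally, set

$$
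z_I=\begin{cases}1&\text{if }I\text{ is large},\\ \min\{1,\ \xi_I/q+\delta_Iy_I\}&\text{if }I\text{ is small.}\end{cases}
\tag{5}
$$

The analysis has three parts. We show that $z$ is always feasible, we bound its expected price by a sum of Poisson tails, and we choose the parameters.

LEMMA 4.5. *For every outcome of the sampling, the vector (5) is a fractional cover.*

*Proof.* Fix a step $j$. Let $J_1\prec\dots\prec J_s$ be the small ranges that contain $j$. Put $P_k=\{J_1,\dots,J_k\}$, so that $P_0=\emptyset$ and $P_k=P(J_k,j)$ for $k\ge1$. For an integer $h$ with $0\le h\le y(P_s)$, let $k_h$ be the least $k$ with $y(P_k)\ge h$. We prove by induction on $h$ that

$$
z(P_{k_h})\ge h. \tag{6}
$$

The case $h=0$ is trivial. Let $h\ge1$, and let $\ell$ be the least index with $y(P_\ell)>h-w$. Then $1\le\ell\le k_h$. Call $J_\ell,\dots,J_{k_h}$ the *window*. Its $y$-values sum to

$$
y(P_{k_h})-y(P_{\ell-1})\ge h-(h-w)=w .
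$$

Since $J_\ell$ is small, (4) gives $y(P_{\ell-1})>h-w-q/\gamma\ge h-1$. Hence $k_{h-1}\le\ell-1$, and the window is disjoint from $P_{k_{h-1}}$. If some range $J$ in the window has $z_J=1$, then (6) follows from the induction hypothesis.

Otherwise, $z_J=\xi_J/q+\delta_Jy_J$ throughout the window. Let $X=\xi(P_{k_h})/q$. For $J_k$ in the window we have $y(P_k)>h-w$. So $Q(J_k,h)$ is defined and $Q(J_k,h)\subseteq P_k\subseteq P_{k_h}$, which implies $\delta_{J_k}\ge(h-X)^+/w$. The ranges before the window have $z_J\ge\xi_J/q$, because $\xi_J\le q$. Adding up,

$$
z(P_{k_h})\ge X+w\cdot\frac{(h-X)^+}{w}\ge h .
$$

This proves (6).

Now suppose that $b$ large ranges contain $j$. They contribute $b$ to the coverage of $j$, which suffices if $b\ge\rho_j$. Otherwise $h=\rho_j-b$ is a positive integer. It is at most $y(P_s)$, since $y$ is a fractional cover and the large ranges carry at most $b$ of it. By (6), the small ranges supply the remaining $h$ units. ∎

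LEMMA 4.6. *Let $\gamma$, $q$, and $w$ be as above, and put*

$$
\Delta=\frac1{qw}\sum_{h\ge1}\mathbf E\bigl(qh-\Pi(\gamma(h-w))\bigr)^+ .
$$

*In either cost model, a deterministic polynomial-time algorithm finds an allocation of cost at most*

$$
\gamma T+\frac\gamma q\,\Lambda+\Delta\sum_I(c_I+t_{i(I)})\,y_I. \tag{7}
$$

*Proof.* Large ranges and ranges with $\xi_I>0$ are active and have price $c_I$. No range has price above $c_I+t_{i(I)}$. By Lemmas 4.1 and 4.5, every outcome yields an allocation of cost at most

$$
\Psi=t(R)+\sum_{I\text{ large}}c_I+\sum_{I\text{ small}}\frac{c_I\xi_I}{q}+\sum_{I\text{ small}}(c_I+t_{i(I)})\,\delta_Iy_I .
$$

The first term has expectation at most $\gamma T$. Since $1\le\gamma y_I/q$ for large ranges, the next two terms together have expectation at most $(\gamma/q)\Lambda$. It remains to show that $\mathbf E\,\delta_I\le\Delta$.

Let $f$ be a convex function of at most linear growth, and let $J$ be a small range. We claim that

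$$
\mathbf E f(\xi_J)\le\mathbf Ef(\Pi(\gamma y_J)). \tag{8}
$$

If $\xi_J$ is constant, this is Jensen's inequality. Otherwise $\xi_J\in\{0,1\}$. The affine function that agrees with $f$ at $0$ and $1$ is at most $f$ at every integer. Since $\xi_J$ and $\Pi(\gamma y_J)$ have the same mean, (8) follows.

Fix $Q=Q(I,h)$. By Lemma 4.3, the $\xi_J$ with $J\in Q$ are independent. Using (8), we replace them one at a time by independent Poisson variables and obtain

$$
\mathbf E\bigl(qh-\xi(Q)\bigr)^+\le\mathbf E\bigl(qh-\Pi(\gamma\,y(Q))\bigr)^+\le\mathbf E\bigl(qh-\Pi(\gamma(h-w))\bigr)^+ .
$$

The second inequality holds because $y(Q)>h-w$ and $(qh-u)^+$ is nonincreasing in $u$. Summing over $h$ gives $\mathbf E\,\delta_I\le\Delta$. Thus $\mathbf E\,\Psi$ is at most (7).

If some of the $U_i$ are fixed, each $\xi(Q(I,h))$ is a known constant plus a sum of independent zero–one variables. Its distribution can be computed exactly by adding those variables one at a time. There are polynomially many sets $Q(I,h)$, so the conditional expectations of $\Psi$ are computable in polynomial time. As explained in Section 4.2, we can find an outcome with $\Psi\le\mathbf E\,\Psi$. ∎

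*Proof of Theorem 4.4.* Take $\gamma=36$, $q=24$, and $w=1/12$, which satisfy (4). The Appendix shows that

$$
\sum_{h\ge1}\mathbf E\bigl(24h-\Pi(36h-3)\bigr)^+<\frac18. \tag{9}
$$

Since $qw=2$, we have $\Delta<1/16$. By Lemma 4.6 and the identity in (3), we find an allocation $\mathscr A$ with

$$
c(\mathscr A)\le36\,T+\frac32\Lambda+\frac1{16}(2\Lambda+F)=\Bigl(2-\frac38\Bigr)\Lambda+36\,T+\frac1{16}F .
$$

The algorithm returns the cheaper of $\mathscr A$ and $\mathscr B$. For $g=3/8$, $\gamma=36$, and $\eta=1/16$,

$$
\frac g{g+\gamma+\eta-1}=\frac2{189}\qquad\text{and}\qquad\frac{2g}{g+\gamma}=\frac2{97}.
$$

Lemma 4.2 and (2) now give the two constant ratios. The ratio $2-1/K$ is achieved by $\mathscr B$ alone. ∎

### 4.4. *Few Spill Costs*

Write-back paging has a single spill cost. A compiler that distinguishes only between constants and values kept in memory has two. Such instances admit a better ratio.

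THEOREM 4.7. *In the standard model, if the spill costs take $d$ distinct values, LRA has a deterministic polynomial-time approximation algorithm with ratio*

$$
\min\Bigl\{2-\frac1K,\ 2-\frac1{16d+2}\Bigr\}.
$$

*If no written variable is live on exit, the ratio is also at most $2-2/(16d+1)$.*

These constants improve on those of Theorem 4.4 for $d\le5$. The gain comes from moving weight between ranges of equal cost instead of giving every active range a fixed weight. Each range hands its weight to the active predecessors that reach furthest. This loses a little coverage, and we make up for the loss by scaling $y$ first.

*The construction.* Sample with $\gamma=15d/2$, and let $\beta=1/(4d)$. In this section, a range is *large* if $y_I\ge4/5$ and *small* otherwise. Large ranges are always active, and we set $z_I=1$ for them. A small range has *mass* $m_I=5y_I/4<1$ and is active with probability $\min\{1,6d\,m_I\}$. Let $a_I$ be the indicator that it is active.

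Partition the small ranges into at most $d$ classes according to the spill cost of their variables. We treat each class separately, using it as the family $\mathscr F$ of Section 4.2. Call a range $I$ *exposed* if

$$
m(P(I,j))-a(P(I,j))>\beta\qquad\text{for some }j\in I .
$$

Start with $z=0$ on the class and process its ranges in the order $\preceq$.

- If $I$ is exposed, set $z_I=m_I$.
- Otherwise, let $j_0$ be the first step of $I$, and list the active members of $P(I,j_0)$ by decreasing last step. Go down the list, raising each $z_J$ up to at most $1$, until the total increase is $m_I$ or the list ends.

A range receives no weight before it is processed. Hence the entries of $z$ never decrease, and they stay in $[0,1]$.

*Proof of Theorem 4.7.* We first show that $z$ is a fractional cover. Fix a class and a step $j$, and let $\mathscr F_j$ be the set of ranges of that class that contain $j$. We claim that

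$$
z(\mathscr F_j)\ge m(\mathscr F_j)-\beta. \tag{10}
$$

Say that $I\in\mathscr F_j$ *fails* if processing it raises $z(\mathscr F_j)$ by less than $m_I$. If no range fails, (10) is clear. Otherwise, let $I$ be the last range that fails. It is not exposed. The active members of $P(I,j)$ come first in its list, because the other listed ranges end before $j$. Since $I$ fails, they all have weight $1$ once $I$ has been processed. At that moment,

$$
z(\mathscr F_j)\ge a(P(I,j))\ge m(P(I,j))-\beta .
$$

Each later range of $\mathscr F_j$ adds its whole mass to $z(\mathscr F_j)$. This proves (10).

Suppose that $b$ large ranges contain $j$. There is nothing to prove unless $h=\rho_j-b\ge1$. In that case the small ranges through $j$ have mass at least $5h/4$. Summing (10) over the classes, their total weight is at least $5h/4-d\beta=5h/4-1/4\ge h$. So $z$ is a fractional cover.

We next bound the probability of exposure. Let $\theta=5.98\,d$. Since $6(1-e^{-5.98})>5.98$, we have $6d(1-e^{-\theta})\ge\theta$. Every small range $J$ then satisfies

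$$
\mathbf E\,e^{\theta(m_J-a_J)}\le1 .
$$

Indeed, if $6d\,m_J\ge1$, then $a_J=1>m_J$. Otherwise the expectation is

$$
e^{\theta m_J}\bigl(1-6d\,m_J(1-e^{-\theta})\bigr)\le\exp\bigl(m_J(\theta-6d(1-e^{-\theta}))\bigr)\le1 .
$$

By Lemma 4.3, the sets $P(I,j)$ are prefixes of one list of independently sampled ranges. The partial products of $e^{\theta(m_J-a_J)}$ along this list form a nonnegative supermartingale that starts at $1$. By the maximal inequality, it ever reaches $e^{\theta\beta}$ with probability at most $e^{-\theta\beta}$. Therefore

$$
\Pr[I\text{ is exposed}]\le e^{-1.495}<\frac9{40}. \tag{11}
$$

We turn to the cost. An unexposed range $I$ places weight at most $m_I$ on active ranges of its class, whose prices are at most $S_{i(I)}$. An exposed range places weight $m_I$ on itself, at a price of at most $S_{i(I)}+c_I$. By Lemma 4.1, we obtain an allocation of cost at most

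$$
\Psi=t(R)+\sum_{I\text{ large}}c_I+\sum_{I\text{ small}}S_{i(I)}m_I+\sum_{I\text{ exposed}}c_Im_I .
$$

A large range contributes at most $\frac54c_Iy_I$. By (11), a small non-exit range contributes at most $\frac54\cdot\frac{49}{40}\,c_Iy_I$ in expectation. A small exit range belongs to a written variable, by our choice of $y$ in Section 2.2, so it contributes $\frac54t_{i(I)}y_I$. Hence

$$
\mathbf E\,\Psi\le\frac{49}{32}\Lambda+\frac{15d}2\,T+\frac54F .
$$

When some of the $U_i$ are fixed, the probability that $I$ is not exposed can be computed by dynamic programming along the list used for (11). The state is the number of active ranges seen so far, and at each prefix $P(I,j)$ we discard the states that would expose $I$. We can therefore find an outcome with $\Psi\le\mathbf E\,\Psi$ in deterministic polynomial time.

Return the cheaper of the resulting allocation and $\mathscr B$, and apply Lemma 4.2 with $g=15/32$, $\gamma=15d/2$, and $\eta=5/4$. We have

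$$
\frac g{g+\gamma+\eta-1}=\frac{15}{240d+23}\ge\frac1{16d+2}\qquad\text{and}\qquad\frac{2g}{g+\gamma}=\frac2{16d+1}.
$$

Together with (2) and the guarantee of $\mathscr B$, this proves the theorem. ∎

### 4.5. *Expensive Stores*

In the $\omega$-model, the argument for (3) gives only the ratio $\omega+1$. With other parameters, the construction of Section 4.3 matches Theorem 3.1 up to an additive $O(\ln\ln\omega)$ term.

THEOREM 4.8. *For every $\omega\ge16$, LRA in the $\omega$-model has a deterministic polynomial-time approximation algorithm with ratio $\ln\omega+\ln\ln\omega+23$.*

*Proof.* Take $\gamma=\lceil\ln\omega+\ln\ln\omega\rceil$, $q=1$, and $w=1/\gamma$. Then $4\le\gamma\le2\ln\omega$, condition (4) holds, and

$$
\Delta=\gamma\sum_{h\ge1}\mathbf E\bigl(h-\Pi(\gamma h-1)\bigr)^+ .
$$

The term for $h=1$ is $e^{1-\gamma}$. For the other terms, we use $k^+\le2^{k-1}$ for integers $k$ and $\mathbf E\,2^{-\Pi(\mu)}=e^{-\mu/2}$. The $h$th term is then at most $\frac{\sqrt e}{2}(2e^{-\gamma/2})^h$. Since $2e^{-\gamma/2}<1/2$, the terms with $h\ge2$ sum to at most $4\sqrt e\,e^{-\gamma}$. Thus

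$$
\Delta\le(e+4\sqrt e)\,\gamma e^{-\gamma}\le\frac{10\gamma}{\omega\ln\omega}\le\frac{20}\omega .
$$

In the $\omega$-model,

$$
\sum_I(c_I+t_{i(I)})\,y_I\le(1+\omega)\Lambda+F\le(1+\omega)(\Lambda+T).
$$

Lemma 4.6 and (2) give an allocation of cost at most $\bigl(\gamma+20(1+\omega)/\omega\bigr)\mathrm{OPT}\le(\gamma+22)\,\mathrm{OPT}$. ∎

## APPENDIX: A POISSON ESTIMATE

We verify (9). Let $E_h=\mathbf E(24h-\Pi(36h-3))^+$. For a positive integer $n$,

$$
\mathbf E\bigl(n-\Pi(\mu)\bigr)^+=\frac{e^{-\mu}\mu^{n-1}}{(n-1)!}\cdot\sum_{k=0}^{n-1}(k+1)\frac{(n-1)(n-2)\cdots(n-k)}{\mu^k}.
$$

Evaluating the two factors for $h=1$ and $h=2$ gives the following bounds.

| $h$ | $n$ | $\mu$ | First factor | Finite sum | $E_h$ |
|---|---|---|---|---|---|
| 1 | 24 | 33 | $<0.0152$ | $<7.36$ | $<0.112$ |
| 2 | 48 | 69 | $<0.00112$ | $<8$ | $<0.009$ |

For the remaining terms, note that $k^+\le\frac89\left(\frac32\right)^k$ for every integer $k$, and that $\mathbf E\,(2/3)^{\Pi(\mu)}=e^{-\mu/3}$. Hence

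$$
E_h\le\frac{8e}9\,\tau^h,\qquad\text{where }\tau=(3/2)^{24}e^{-12}<0.1035 .
$$

It follows that

$$
\sum_{h\ge3}E_h\le\frac{8e}9\cdot\frac{\tau^3}{1-\tau}<0.003 .
$$

The total is less than $0.112+0.009+0.003=0.124<1/8$.
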